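\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\nnz}{\mathrm{nnz}}

\title{Optimal Adaptivity Bounds for\\ Ridge Leverage Score Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the tradeoff between the number of rounds and the number of rows in adaptive row sampling, up to logarithmic factors in the latter. With $s$ rows per round, the ridge parameter at which a matrix can be sketched evolves by the map $\mu\mapsto\mu d_\mu/s$, where $d_\mu$ is the \emph{effective dimension}. Leverage score undersampling attains this rate, and for every effective dimension profile we show that no rule for selecting rows, however nonlinear, does better. With a near-optimal sample size, $\Theta(\log n/\log\log n)$ rounds are therefore needed in the worst case and $\Theta(\log\log n)$ under polynomial eigendecay. We also show that testing in $r$ rounds whether the effective dimension is at most $m$ takes $\tilde\Theta(m(n/m)^{1/r})$ rows. In particular, the logarithmic number of rounds in the test of Agarwal and Gonen can be reduced by a factor of $\log\log n$ and no more.
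\end{abstract}

\section{Introduction}

Sampling rows according to their ridge leverage scores compresses a data matrix to roughly its effective dimension. The scores, however, depend on the matrix that one wishes to compress. The usual remedy is to iterate: draw a small sample, use it to improve the scores, and draw again \cite{CLM15,CMM17,MM17,RCCR18}. Adaptive sampling for low-rank approximation follows the same pattern \cite{DRVW06}.

Agarwal and Gonen \cite{AG18} use one such iteration, \emph{undersampling}, to tune the regularization parameter of a preconditioned method for exp-concave minimization. Their main subroutine tests whether a matrix with $n$ rows has effective dimension $O(m)$. It inspects $\tilde O(m)$ rows in each of $O(\log n)$ rounds. Every round costs a sweep over the data, or a synchronization if the rows are held by different parties. This raises two questions.

\begin{enumerate}
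\item \textbf{Rounds versus rows in spectral approximation:} How many rounds are needed for a given sample size, and how does the answer depend on the spectrum? Existing methods score rows by quadratic forms. Could hashing, thresholding or another nonlinear rule find the important rows sooner?

\item \textbf{The adaptivity of tuning:} A test of the effective dimension returns a single bit. Can it finish in fewer rounds than it takes to build a sketch?
\end{enumerate}

We answer both questions with matching upper and lower bounds. The lower bounds allow arbitrary scoring rules and unlimited computation. We first describe the model.

\subsection{Problem setting}

Let $A\in\R^{n\times d}$ have rows $a_1,\ldots,a_n$, and let $\hat C=A^\top A$. For a positive semidefinite matrix $B$ and $\lambda>0$, the effective dimension is
\[
d_\lambda(B)=\tr\left(B(B+\lambda I)^{-1}\right),
\]
and we write $d_\lambda$ for $d_\lambda(\hat C)$. A matrix $\tilde A$ is a \emph{$\lambda$-spectral approximation} to $A$ if
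\[
\tfrac12(\hat C+\lambda I)\preceq \tilde A^\top\tilde A+\lambda I\preceq\tfrac32(\hat C+\lambda I).
\]

Each row receives an independent uniform seed $\omega_i\in[0,1]$. The seed serves as a random identifier, and its digits supply any number of private coins. We call $(a_i,\omega_i)\in\mathcal X:=\R^d\times[0,1]$ a \emph{record}.

\begin{defn}\textbf{(Selection algorithm)}
A \emph{selection query} is a function $\sigma:\mathcal X\to\R$. Its answer is the record with the largest score $\sigma(a_i,\omega_i)$, with ties resolved in favor of the larger seed. An \emph{$(r,s)$-algorithm} accesses $A$ only through $r$ rounds of at most $s$ selection queries each. The queries of a round may depend on the algorithm's own coins and on the answers from earlier rounds. The output may be any function of the coins and the answers. All these maps are assumed to be jointly measurable.
\end{defn}

\begin{example}\label{exa:queries}
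A greedy pivot is one selection query. Sampling a row with probability proportional to a weight $v(a_i)\ge0$ is also one query: use the score $v(a_i)/\xi_i$, where $\xi_i$ is an exponential variable read from the seed. The winning scores of several such queries also estimate $\sum_iv(a_i)$.

Independent sampling is covered as follows. Suppose that each record decides by some rule whether to \emph{volunteer}. Ask $2(S+1)\lceil\log_2n\rceil$ queries, each of which returns an independent uniformly random volunteer. By the coupon collector bound, except with probability $1/n$, we obtain all volunteers if there are at most $S$, and more than $S$ distinct volunteers otherwise.
\end{example}

\begin{rem}
The model contains the sampling schemes cited above, once their normalizing sums are replaced by estimates. It does not contain methods that combine rows before selecting any, such as linear sketches \cite{Woo14}. A streaming method that updates its scores after every accepted row \cite{CMP16} makes one pass, but is fully adaptive in our sense.
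\end{rem}

\paragraph{Notation: }
We write $\ell=\lceil\log_2n\rceil$ and $H=C_0\ell^8$. Here $C_0$ is a sufficiently large constant, which may depend on the constant $\Gamma$ in the results on testing. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\ell$ that do not depend on $r$. We assume throughout that $n$ exceeds a large constant and that $1\le r\le\ell$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Main Results}

\subsubsection{Spectral approximation}

We describe a class of matrices by a bound on the effective dimension at every scale.

\begin{defn}
A \emph{profile} is a nonincreasing function $\delta:(0,1]\to[1,\infty)$ such that $\delta(1)=1$ and $\mu\delta(\mu)$ is nondecreasing. The class $\mathcal A(\delta)$ consists of the matrices $A\in\R^{n\times d}$ with $\|A\|_F\le1$ and $d_\mu\le H\delta(\mu)$ for all $\mu\in(0,1]$. For $s\ge1$, define
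\begin{equation}\label{eq:rec}
\mu_0=1,\qquad \mu_{j+1}=\frac{\mu_j\,\delta(\mu_j)}{s}.
\end{equation}
\end{defn}

For every $A$ with $\|A\|_F\le1$, the function $\max\{1,d_\mu\}$ is a profile. The factor $H$ means that a profile specifies the effective dimension up to logarithmic factors. The sequence $(\mu_j)$ is nonincreasing, because $\mu_1\le\mu_0$ and the map in \eqref{eq:rec} is monotone.

Undersampling reaches the ridge parameter $\mu_r$ in $r$ rounds.

\begin{thm}\label{thm:upper}
Let $\delta$ be a profile and let $\lambda\ge\mu_r$. There is an $(r,\tilde O(s))$-algorithm that, for every $A\in\mathcal A(\delta)$, returns with probability at least $0.9$ a $\lambda$-spectral approximation consisting of rescaled rows of $A$.
\end{thm}

Our main result is that no selection algorithm goes substantially further.

\begin{thm}\label{thm:lower}
Let $\delta$ be a profile, and suppose that $\mu_r\ge H/n$ and $d\ge H\delta(\mu_r)$. There is a random matrix $A\in\R^{n\times d}$ with the following property. For every $(r,s)$-algorithm that outputs a subspace $V$ of dimension at most $d/2$, with probability at least $0.9$ we have $A\in\mathcal A(\delta)$, $\rank(A)\le H\delta(\mu_r)/2$, and
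\[
\|A(I-\Pi_V)\|^2>\frac{2\mu_r}{H},\qquad
\|A(I-\Pi_V)\|_F^2\ge\frac{\mu_r\delta(\mu_r)}{H}.
\]
Consequently, if $\lambda\le\mu_r/H$, no $(r,s)$-algorithm returns a $\lambda$-spectral approximation with probability $2/3$ for every matrix in $\mathcal A(\delta)$ that obeys this rank bound.
\end{thm}

Multiplying $s$ by $H$ divides $\mu_r$ by at least $H$. The two theorems therefore match up to logarithmic factors in $s$, with exactly the same number of rounds. For the two classes below, the slack in the definition of $\mathcal A(\delta)$ can be removed.

\begin{cor}\label{cor:decay}
Let $1/n\le\lambda\le n^{-\Omega(1)}$ and $d\ge n$. Let $s_r$ be the least $s$ for which an $(r,s)$-algorithm returns a $\lambda$-spectral approximation with probability $2/3$ for every matrix in a given class.
\begin{enumerate}
\item For the class $\|A\|_F\le1$, $\rank(A)\le k$, where $H\le k\le1/\lambda$,
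\[
s_r=\tilde\Theta\left(k\,(k\lambda)^{-1/r}\right).
\]
\item For the class $\lambda_i(\hat C)\le i^{-p}$, where $p>1$ is fixed and $k:=\lambda^{-1/p}$,
\[
s_r=\tilde\Theta\left(k^{1/(1-(1-1/p)^r)}\right).
\]
\end{enumerate}
\end{cor}

\paragraph{Example: }
If $\lambda_i(\hat C)\le i^{-2}$, then one, two and three rounds take about $k^2$, $k^{4/3}$ and $k^{8/7}$ rows, respectively. Now fix the budget at $k\ell^a$ queries per round, for a large constant $a$. In the first class, with $k\lambda=n^{-\Omega(1)}$, the optimal number of rounds is $\Theta(\log n/\log\log n)$. In the second class it is
\[
(1+o(1))\,\frac{\log\log k}{\log\frac{p}{p-1}}.
\]

\paragraph{Implications to low-rank approximation}
Deshpande, Rademacher, Vempala and Wang \cite{DRVW06} proved that $r$ rounds of adaptive sampling with $s>k$ rows each give a rank-$k$ approximation whose expected squared Frobenius error is at most
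\[
(1-k/s)^{-1}\|A-A_k\|_F^2+(k/s)^r\|A\|_F^2,
\]
where $A_k$ is the best rank-$k$ approximation. Their additive term is optimal among all selection rules, up to logarithmic factors in $s$.

\begin{cor}\label{cor:lowrank}
Let $H\le k\le s$, $d\ge2k$ and $n\ge k(Hs/k)^r$. For every $(r,s)$-algorithm that outputs a $k$-dimensional subspace $V$, there is a nonzero matrix $A$ of rank at most $k$ for which, with probability at least $0.9$,
\[
\|A(I-\Pi_V)\|_F^2\ge \frac1H\left(\frac{k}{Hs}\right)^r\|A\|_F^2.
\]
\end{cor}

Both corollaries are derived in Appendix~\ref{sec:decay}.

\subsubsection{Testing and tuning}

We turn to the test of \cite{AG18}. As in that paper, the norm of $A$ is now unrestricted.

\begin{thm}\label{thm:test}
Fix a constant $\Gamma\ge13$. Let $\lambda>0$, $H\le m\le n/H$ and $d\ge150\Gamma m$. The least $s$ for which an $(r,s)$-algorithm distinguishes $d_\lambda\le m$ from $d_\lambda\ge\Gamma m$ with probability $2/3$ is
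\[
\tilde\Theta\left(m\,(n/m)^{1/r}\right).
\]
\end{thm}

The upper bound is essentially known from \cite{CLM15,AG18}, and it builds a spectral approximation along the way. The lower bound shows that, in the worst case, asking for a single bit saves nothing.

The same obstacle applies to the tuning problem for which the test was designed. That problem is to approximately minimize, over $\lambda'\ge\lambda$, the cost
\[
\psi(\lambda')=\frac{\lambda'}{\lambda}\left(\nnz(A)+d_{\lambda'}^2\,d\right),
\]
where $\nnz(A)$ is the number of nonzero entries.

\begin{cor}\label{cor:tune}
Fix $c\ge1$ and let $d\ge n$. An $(r,s)$-algorithm that minimizes $\psi$ within a factor $c$ with probability $2/3$ needs $s=\tilde\Omega(n^{1/2+1/(2r)})$. This holds even if the optimal parameter $\lambda^\star$ is promised to satisfy $d_{\lambda^\star}=O(\sqrt n)$. Thus $\Omega(\log n/\log\log n)$ rounds are needed when $s=\tilde O(\sqrt n)$.
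\end{cor}

\section{Related work}

\subsection{Iterative row sampling}

Undersampling is due to Cohen et al.\ \cite{CLM15}, and ridge versions appear in \cite{CMM17,AG18}. In the form used by \cite{AG18}, undersampling at rate $\alpha$ gives overestimates of the scores whose sum is $O(d_\lambda/\alpha)$. We replace $d_\lambda$ by $d_{\lambda/\alpha}$, at the price of a logarithmic factor, and this is what produces \eqref{eq:rec}. The proof is a weighted version of the leave-one-out argument given in \cite{CLM15} for uniform sampling, followed by Jensen's inequality. Recursive Nystr\"om sampling \cite{MM17} and BLESS \cite{RCCR18} use logarithmically many levels, changing the sample size or the ridge parameter by a constant factor at each level.

\subsection{Lower bounds}

Cohen, Musco and Pachocki \cite{CMP16} bound the number of rows kept by an online algorithm, and Fern\'andez, Woodruff and Yasuda \cite{FWY19} bound the number of kernel entries read in ridge regression. Neither bound concerns rounds.

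Two results on rounds are closer to ours. Rozho\v{n} \cite{Roz20} gives a tight bound of the form $\log/\log\log$ for the particular sampling rule of $k$-means$\|$. Kacham and Woodruff \cite{KW23} prove round lower bounds for low-rank approximation from linear measurements. Their model is different: a matrix of exactly low rank can be recovered from one round of linear measurements, whereas our hard matrices have exactly low rank. Selection queries also extend the conditional samples of \cite{CFGM13,CRS15}. We know of no earlier round lower bound for row sampling with unrestricted scores.

\paragraph{Techniques}
Layered instances that are uncovered one layer per round are standard in parallel lower bounds \cite{KUW88,BS18}. We use hypercontractivity in the way that it is used to limit locality sensitive hashing \cite{MNP07} and to show that a random subspace samples a set evenly \cite{KR11}. The connection between approximate degree and bounded indistinguishability, which we need for testing, is from \cite{BIVW16}.

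\section{Preliminaries}

\subsection{Ridge leverage scores}

The $i$-th ridge leverage score is $\tau_i=a_i^\top(\hat C+\lambda I)^{-1}a_i$. It satisfies $\tau_i\le\min\{1,\|a_i\|^2/\lambda\}$, and $\sum_i\tau_i=d_\lambda$. We use two standard consequences of matrix concentration.

\begin{thm}[\cite{Tro12}]\label{thm:chernoff}
Let $X_i$ be independent positive semidefinite matrices supported on a fixed subspace of dimension at most $n$. If $\|X_i\|\le1$ and $\sum_i\E X_i\preceq I$, then $\Pr[\|\sum_iX_i\|\ge t]\le n(e/t)^t$ for all $t\ge1$.
\end{thm}

\begin{thm}[see \cite{CMM17,MM17}]\label{thm:sampling}
There is a constant $C\ge1$ for which the following holds. Let $u_i\ge\tau_i$ and $w_i=\min\{1,C\ell u_i\}$. Include the row $a_i/\sqrt{w_i}$ in $\tilde A$ with probability $w_i$, independently for each $i$. Then $\tilde A$ is a $\lambda$-spectral approximation with probability at least $1-1/n$.
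\end{thm}

\subsection{Gaussian vectors and approximate degree}

\begin{thm}[Hypercontractivity; see {\cite[Chapter 11]{OD14}}]\label{thm:hyper}
Let $X,Y$ be jointly Gaussian, each with law $N(0,I_d)$, and suppose that $\E[XY^\top]=\rho'I$ with $|\rho'|\le\rho\le1$. Then $\E[f(X)g(Y)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for all $f,g\ge0$, where the norms are taken under $N(0,I_d)$.
\end{thm}

We also use the bounds $\Pr[\chi^2_t\ge2t]\le e^{-t/8}$ and $\Pr[\chi_t^2\le t/2]\le e^{-t/16}$. If $d\ge16N$, all singular values of an $N\times d$ standard Gaussian matrix lie in $[\sqrt d/2,3\sqrt d/2]$ with probability at least $1-2e^{-d/32}$ \cite{DS01}.

\begin{thm}[\cite{KLS96,BCWZ99}]\label{thm:degree}
For every $N$ and $\epsilon\in(0,1/3)$, there is a multilinear polynomial of degree $O(\sqrt{N\log(1/\epsilon)})$ that is within $\epsilon$ of $\prod_{i=1}^N(1-x_i)$ at every point of $\{0,1\}^N$.
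\end{thm}

\section{A Sharper Undersampling Bound using Stability}

In this section we prove Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:test}. Both follow from a bound on one step of undersampling.

\begin{lem}\label{lem:under}
Let $u\in[0,1]^n$ and $\alpha\in(0,1]$. Sample each row $i$ independently with probability $\alpha u_i$, and set
\begin{equation}\label{eq:update}
B=\sum_{i\text{ sampled}}\frac{a_ia_i^\top}{u_i},\qquad
u_i^+=\min\left\{u_i,\;7\ell\,a_i^\top(B+\lambda I)^{-1}a_i\right\}.
\end{equation}
Then $\E\|u^+\|_1\le14\ell\,d_{\lambda/\alpha}/\alpha$. If $u_i\ge\tau_i$ for all $i$, then with probability at least $1-n^{-5}$ also $u_i^+\ge\tau_i$ for all $i$.
\end{lem}

\begin{proof}
Indices with $u_i=0$ are never sampled and can be ignored. Let $B_{-i}$ be $B$ without the contribution of row $i$, and let $x_i=a_i^\top(B_{-i}+\lambda I)^{-1}a_i/u_i$. Since $B\succeq B_{-i}$,
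\[
u_i^+\le7\ell\,u_i\min\{1,x_i\}\le14\ell\,u_i\,\frac{x_i}{1+x_i}.
\]
If row $i$ is sampled, the Sherman--Morrison formula shows that it contributes $x_i/(1+x_i)$ to $d_\lambda(B)$. Whether it is sampled is independent of $x_i$. Hence
\[
\sum_i\alpha u_i\,\E\frac{x_i}{1+x_i}=\E\,d_\lambda(B)\le d_\lambda(\alpha\hat C)=d_{\lambda/\alpha}(\hat C).
\]
The inequality holds because $\E B\preceq\alpha\hat C$ and $d_\lambda(B)=d-\lambda\,\tr\,(B+\lambda I)^{-1}$ is concave and monotone in $B$. This proves the first claim.

For the second, conjugate the summands of $B$ by $(\hat C+\lambda I)^{-1/2}$. They then have norm at most $\tau_i/u_i\le1$, and their expectations sum to at most $I$. Theorem~\ref{thm:chernoff} with $t=6\ell$ gives $B+\lambda I\preceq7\ell(\hat C+\lambda I)$ except with probability $n^{-5}$. Inverting this inequality proves the claim.
\end{proof}

\begin{algorithm}
\caption{Undersampling with a prescribed schedule}\label{alg:under}
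\begin{algorithmic}
\State \textbf{Input:} $\lambda>0$, overestimates $u^{(0)}\in[0,1]^n$, rates $\alpha_1,\ldots,\alpha_{r-1}\in(0,1]$
\For{$j=1$ to $r-1$}
\State Obtain $u^{(j)}$ from $u^{(j-1)}$ by \eqref{eq:update} with rate $\alpha_j$
\EndFor
\State Sample $\tilde A$ from $u^{(r-1)}$ as in Theorem~\ref{thm:sampling} \Comment{Round $r$}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:under} returns a $\lambda$-spectral approximation with probability at least $1-2/n$. In both applications below, $u_i^{(j)}$ is a function of $a_i$ and of the earlier samples. Each round can therefore be carried out as in Example~\ref{exa:queries}.

\begin{proof}\textbf{(of Theorem~\ref{thm:upper})}
We may assume that $r$ is the first positive index with $\mu_r\le\lambda$. Take $u_i^{(0)}=\min\{1,\|a_i\|^2/\lambda\}$ and $\alpha_j=\lambda/\mu_j$. For $0\le j<r$,
\[
\E\|u^{(j)}\|_1\le\frac{14\ell H\,\mu_j\delta(\mu_j)}{\lambda}=\frac{14\ell Hs\,\mu_{j+1}}{\lambda}.
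\]
For $j=0$ this follows from $\|A\|_F\le1$, and for $j\ge1$ from Lemma~\ref{lem:under}. The expected sample size is thus at most $14\ell Hs$ in each round before the last, and at most $14C\ell^2Hs$ in the last. By Markov's inequality, all samples have size $\tilde O(s)$ with probability $0.99$. Collecting them fails with probability at most $r/n$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:test}, upper bound)}
Let $g=(n/m)^{1/r}$, $u^{(0)}_i=1$ and $\alpha_j=g^{j-r}$. If $d_\lambda\le m$, then $\E\|u^{(j)}\|_1\le14\ell m/\alpha_j$ for $0\le j<r$. So with probability $0.99$ all samples have size at most some $S=\tilde O(mg)$. The test accepts if no round reveals more than $S$ volunteers and $d_\lambda(\tilde A^\top\tilde A)\le4m$.

Condition on $u^{(r-1)}$, assumed to consist of overestimates. Let $Y$ be the sum of $\tau_i/w_i$ over the rows sampled in the last round. Its terms are at most $1$, so it has mean $d_\lambda$ and variance at most $d_\lambda$. If $\tilde A$ is a spectral approximation, then $2Y/3\le d_\lambda(\tilde A^\top\tilde A)\le2Y$. By Chebyshev's inequality, except with probability $1/m$, we have $Y\le2m$ when $d_\lambda\le m$ and $Y>6m$ when $d_\lambda\ge13m$. In both cases the test is correct with probability greater than $2/3$.
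\end{proof}

\section{Lower Bound for Arbitrary Selection Rules}

We now prove Theorem~\ref{thm:lower}. The hard matrix consists of many independent groups of rows, each of low rank. The groups are arranged in levels, and the large groups of one level attract almost all queries away from the smaller groups of the next. The difficulty is to make this true for every scoring rule. For instance, a group cannot consist of copies of one vector, since a random hash of the row would then select all groups equally often, whatever their sizes.

\subsection{Gaussian Clouds}

Let $h=16\ell^3$. Fix unit vectors $z_1,\ldots,z_n\in\R^h$ with $|z_i^\top z_{i'}|\le1/(2\ell)$ for $i\ne i'$. They exist because, by Hoeffding's inequality, a pair of random normalized sign vectors violates this bound with probability at most $2e^{-2\ell}$.

\begin{defn}\textbf{(Cloud)}
A \emph{cloud of size $M\le n$} consists of the rows $Gz_1,\ldots,Gz_M$, together with their seeds, where $G\in\R^{d\times h}$ is a standard Gaussian matrix.
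\end{defn}

A cloud has rank at most $h$, and each of its records has the law
\[
\pi=N(0,I_d)\times\mathrm{Unif}[0,1].
\]
Despite the low rank, two records of a cloud are not much more likely to fall into given sets than two independent records.

\begin{lem}\label{lem:pair}
Let $X,X'$ be distinct records of a cloud. Let $q,q'\in[1/n,1]$, and let $T,T'\subseteq\mathcal X$ satisfy $\pi(T)\le q$ and $\pi(T')\le q'$. Then $\Pr[X\in T,\,X'\in T']\le2qq'$.
\end{lem}

\begin{proof}
Let $f(a)=\Pr_\omega[(a,\omega)\in T]$, define $g$ in the same way from $T'$, and put $\rho=1/(2\ell)$. Since $0\le f\le1$, we have $\|f\|_{1+\rho}\le q^{1/(1+\rho)}$, and likewise for $g$. By Theorem~\ref{thm:hyper}, the probability is at most
\[
(qq')^{1/(1+\rho)}\le qq'\,n^{2\rho}\le2qq'.\qedhere
\]
\end{proof}

\subsection{Simulating the Queries}

The answer to a selection query depends on all records. To control this dependence, we answer the queries from a small set of \emph{exposed} records.

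Partition the records into groups. One nonempty group, the \emph{idle} group, is exposed from the start. Fix the coins of an $(r,s)$-algorithm and numbers $q_1,\ldots,q_r>0$. Write
\[
Q_j=s(q_1+\cdots+q_j),\qquad Q_0=0,
\]
and assume that $Q_r<1$. Starting from $E_0=\emptyset$, round $j$ of the \emph{simulation} proceeds as follows.
\begin{enumerate}
\item For each query $\sigma$ of the round, let $T_\sigma$ consist of the highest ranked points of $\mathcal X\setminus E_{j-1}$, with the cutoff chosen so that $\pi(T_\sigma)=q_j$. Points are ranked by score and then by seed, so such a cutoff exists.
\item Set $E_j=E_{j-1}\cup\bigcup_\sigma T_\sigma$, and expose every group that has a record in $E_j$.
\item Answer each query with the highest ranked exposed record.
\end{enumerate}
By construction, $\pi(E_j)\le Q_j$.

\begin{lem}\label{lem:delete}
Let $\mathcal B$ be a set of non-idle groups, and let $E_j'$ be the sets produced by the simulation after these groups are deleted. No group of $\mathcal B$ is exposed by round $j$ if and only if none has a record in $E_j'$. In that case the two simulations agree through round $j$.
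\end{lem}

\begin{proof}
As long as no group of $\mathcal B$ has been exposed, the two simulations have the same exposed records. They therefore give the same answers and construct the same next set. The sets are increasing, so the claim follows by induction on the round.
\end{proof}

In particular, if a cloud of size $M$ is a group and is independent of the other groups, then it is independent of the set $E'_j$ obtained by deleting it. Hence
\begin{equation}\label{eq:exposed}
\Pr[\text{the cloud is exposed by round }j]\le MQ_j.
\end{equation}
The next lemma gives conditions under which the algorithm receives its true answers.

\begin{lem}\label{lem:shield}
Let $s\le n$. Suppose that for each $0\le j<r$ the groups include $K_j$ clouds of size $M_j$, called level $j$. Suppose that these clouds are independent of each other and of the collection of remaining groups. Set
\begin{equation}\label{eq:q}
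q_j=\frac{12\ell}{K_{j-1}M_{j-1}}\qquad(1\le j\le r).
\end{equation}
Assume that $Q_r<1$, and that $K_j\ge100\ell$ and $M_jQ_j\le1/(400\ell)$ for $0\le j<r$. Then, with probability at least $0.99$, all simulated answers equal the true answers.
\end{lem}

\begin{proof}
Consider a query $\sigma$ of round $j$, and suppose that $T_\sigma$ contains a record. That record is exposed. Every unexposed record lies outside $E_{j-1}\cup T_\sigma$ and so ranks below it. The simulated answer is then the true one. It therefore suffices to show that every set $T_\sigma$ contains a record.

By \eqref{eq:exposed} and Markov's inequality, more than half of level $j-1$ is exposed by round $j-1$ with probability at most $1/(200\ell)$. The probability that this happens for some $j\le r$ is at most $1/200$.

Fix $j$. Condition on all groups outside levels $0,\ldots,r-1$, and on the identities and contents of the clouds exposed by round $j-1$. Apply Lemma~\ref{lem:delete} to the set of remaining clouds. It shows that $E_{j-1}$ and the sets $T_\sigma$ of round $j$ are now fixed. It also shows that the conditioning affects the remaining clouds only by requiring each of them to avoid $E_{j-1}$. They are thus independent, and each has its original law conditioned on avoiding $E_{j-1}$.

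Write $M=M_{j-1}$, $K=K_{j-1}$, $q=q_j$ and $Q=Q_{j-1}$. We have $q\ge1/n$ and
\[
M(Q+q)\le\frac1{400\ell}+\frac{12\ell}{K}\le\frac14.
\]
Take a cloud of size $M$ with its original law. Consider the event that one of its records lies in $T_\sigma$ and all the others lie outside $T_\sigma\cup E_{j-1}$. By Lemma~\ref{lem:pair}, this event has probability at least
\[
M\bigl(q-(M-1)\cdot2q(Q+q)\bigr)\ge Mq/2.
\]
The event implies that the cloud avoids $E_{j-1}$, so conditioning on avoidance can only increase its probability. Hence, if at least $K/2$ clouds of level $j-1$ are unexposed, $T_\sigma$ contains no record with probability at most
\[
(1-Mq/2)^{K/2}\le e^{-KMq/4}=e^{-3\ell}\le n^{-3}.
\]
There are at most $rs\le n^2$ queries, so the total failure probability is at most $1/200+1/n\le0.01$.
\end{proof}

\subsection{Matching the Profile}

It remains to choose the number and size of the clouds according to \eqref{eq:rec}.

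\begin{proof}\textbf{(of Theorem~\ref{thm:lower})}
Let $K=10^4\ell^3$ and $t_j=\mu_j\delta(\mu_j)\le1$. For $0\le j\le r$, level $j$ consists of $K_j$ clouds of size $M_j$, where
\[
K_j=\lceil K\delta(\mu_j)\rceil,\qquad M_j=\left\lfloor\frac{n\mu_j}{8\ell K}\right\rfloor.
\]
All clouds are independent. Since $n\mu_j\ge H$, we have $M_j\ge1$, and so
\begin{equation}\label{eq:sizes}
M_j\ge\frac{n\mu_j}{16\ell K},\qquad \frac{nt_j}{16\ell}\le K_jM_j\le\frac{nt_j}{4\ell}.
\end{equation}
The clouds occupy at most $n/2$ rows. The other rows are zero and form the idle group. Let $A$ be the resulting matrix multiplied by $(2nd)^{-1/2}$. In the simulation we absorb this factor into the scores.

\emph{The matrix belongs to the class.} Except with probability $ne^{-d/8}$, every row of $A$ has squared norm at most $1/n$. Then $\|A\|_F\le1$. The contribution $\hat C_j$ of level $j$ to $\hat C$ has rank at most $K_jh$ and trace at most $t_j$. Since $\hat C\succeq\hat C_j$,
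\[
d_\mu(\hat C)=\sum_{j=0}^r\tr\left(\hat C_j(\hat C+\mu I)^{-1}\right)\le\sum_{j=0}^rd_\mu(\hat C_j)\le\sum_{j=0}^r\min\{K_jh,\;t_j/\mu\}.
\]
If $\mu\le\mu_j$ then $K_jh\le2Kh\,\delta(\mu)$, and if $\mu>\mu_j$ then $t_j/\mu\le\delta(\mu)$. Thus $d_\mu\le4\ell Kh\,\delta(\mu)\le H\delta(\mu)$. Similarly,
\[
\rank(A)\le4\ell Kh\,\delta(\mu_r)\le H\delta(\mu_r)/2\le d/2.
\]

\emph{The simulation is faithful.} We have $s=1/\mu_1\le1/\mu_r\le n$. Define $q_j$ by \eqref{eq:q}. Using \eqref{eq:sizes} and $t_{j-1}=s\mu_j$, we obtain for $1\le j\le r$
\[
sq_j\le\frac{192\ell^2}{n\mu_j},\qquad Q_j\le\frac{192\ell^3}{n\mu_j},\qquad M_jQ_j\le\frac{24\ell^2}{K}\le\frac1{400\ell}.
\]
So Lemma~\ref{lem:shield} applies, and with probability $0.99$ the true output $V$ equals the simulated one. By \eqref{eq:exposed} and Markov's inequality, with probability $0.995$ at least half of the clouds of level $r$ are never exposed.

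\emph{The output misses the unexposed clouds.} For a cloud $b$ of level $r$, let $V_b$ be the simulated output after $b$ is deleted. This subspace is independent of $b$ and has codimension at least $d/2$. Before scaling, each row of $b$ therefore has squared distance at least $d/4$ from $V_b$, except with probability $e^{-d/32}$. We take a union bound over all rows of level $r$. If $b$ is never exposed, then $V_b$ is the simulated output by Lemma~\ref{lem:delete}.

Since $d\ge H$, all the events above hold together with probability at least $0.9$. When they hold, every row of $A$ in an unexposed cloud of level $r$ has squared distance at least $1/(8n)$ from $V$. Summing over these clouds gives
\[
\|A(I-\Pi_V)\|_F^2\ge\frac{K_rM_r}{16n}\ge\frac{t_r}{256\ell}\ge\frac{t_r}{H}.
\]
Restricting to one of them, which has rank at most $h$, gives
\[
\|A(I-\Pi_V)\|^2\ge\frac{M_r}{8nh}\ge\frac{\mu_r}{128\ell Kh}>\frac{2\mu_r}{H}.
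\]
These bounds hold for every fixing of the coins, and hence for randomized algorithms.

\emph{Spectral approximation.} Given an output $\tilde A$, let $V$ be spanned by the top $\lfloor d/2\rfloor$ eigenvectors of $\tilde A^\top\tilde A$. Suppose that $\tilde A$ is a $\lambda$-spectral approximation and that $\rank(A)\le d/2$. Then $\tilde A^\top\tilde A\preceq\frac32\hat C+\frac\lambda2I$, so $\|\tilde Av\|^2\le\lambda/2$ for every unit vector $v\perp V$. It follows that $\|Av\|^2\le2\|\tilde Av\|^2+\lambda\le2\lambda$. For $\lambda\le\mu_r/H$, this contradicts the operator norm bound.
\end{proof}

\begin{rem}
Local computation on batches of rows does not help. Suppose that a record is a block of $b$ rows, that scores may depend on the whole block, and that a query returns a block. Apply the construction in dimension $bd$ and cut each vector into $b$ rows of length $d$. A cloud then has rank at most $bh$, and the proof of the Frobenius bound is unchanged. Thus Corollary~\ref{cor:lowrank}, applied with $k/b$ in place of $k$, extends to blocks. For $d\ge2k$ it gives relative error at least $H^{-1}(k/(Hbs))^r$ on matrices of rank at most $k$, which is the bound for selecting $bs$ single rows.
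\end{rem}

\section{Lower Bound for Testing and Tuning}

Theorem~\ref{thm:lower} leaves most clouds of the last level hidden, but not all of them. This does not suffice for testing, since an algorithm could examine the few clouds that it finds and extrapolate. We therefore make the rank of the last level undetectable from any small fraction of its rows. The remaining lower bounds follow from the next theorem.

\begin{thm}\label{thm:pair}
Under the assumptions of Theorem~\ref{thm:test}, there are random matrices $A^0,A^1\in\R^{n\times d}$, almost surely without zero entries, with the following properties.
\begin{enumerate}
\item $\rank(A^0)\le m$.
\item With probability at least $0.99$, the effective dimension of $A^1$ satisfies
\[
3\Gamma m\,\frac{\lambda}{\lambda'}\le d_{\lambda'}\le m+81\Gamma m\,\frac{\lambda}{\lambda'}\qquad\text{for all }\lambda'\ge\lambda.
\]
\item Every $(r,s)$-algorithm with $s\le m(n/m)^{1/r}/H$ satisfies
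\[
\Pr[\text{accept }A^1]\ge\Pr[\text{accept }A^0]-0.03.
\]
\end{enumerate}
\end{thm}

\begin{proof}\textbf{(of Theorem~\ref{thm:test}, lower bound)}
A correct test accepts $A^0$ with probability at least $2/3$ and accepts $A^1$ with probability at most $1/3+0.01$. By the third property, it has $s>m(n/m)^{1/r}/H$.
\end{proof}

\begin{proof}\textbf{(of Corollary~\ref{cor:tune})}
Take $m=\lfloor\sqrt n\rfloor$ and $\Gamma=2000c^2$. Both matrices have $\nnz(A)=nd$, and $m^2\le n\le2m^2$.

For $A^0$ we have $\psi(\lambda)\le2nd$ and $\psi(\lambda')\ge(\lambda'/\lambda)nd$. Every $c$-approximate minimizer thus satisfies $\lambda'/\lambda\le2c$. For $A^1$, the second property gives $\psi(\Gamma\lambda)\le7000\Gamma m^2d$ and $\psi(\lambda')\ge9\Gamma^2m^2d\,\lambda/\lambda'$. Every $c$-approximate minimizer thus satisfies $\lambda'/\lambda\ge9\Gamma/(7000c)>2c$.

So tuning distinguishes the two matrices, and the third property bounds $s$. In both cases $d_{\lambda^\star}^2d\le\psi(\lambda^\star)=O(nd)$, so the promise holds.
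\end{proof}

\subsection{Selection Queries and Bounded Indistinguishability}

An algorithm learns more than the records returned to it. It also learns that every other record lost. This information is a conjunction over the records, so Theorem~\ref{thm:degree} lets us approximate it by functions of few records.

\begin{lem}\label{lem:fool}
There is a constant $\theta=\theta(\Gamma)>0$ such that, for all $m\ge H$ and $m\le N\le9\Gamma m$, some $\nu>0$ has the following property. Consider two random data sets that share a nonempty set of fixed records and contain $N$ further records, called \emph{targets}. Suppose that, for every set of at most $m/2$ targets, the two joint laws are within total variation distance $\nu$. Then, for every selection algorithm, the two probabilities of the event
\[
\mathcal E=\{\text{the algorithm accepts, and at most $\theta m$ distinct targets are returned}\}
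\]
differ by at most $0.01$.
\end{lem}

\begin{proof}
Fix the coins of the algorithm, and denote the targets by $X_1,\ldots,X_N$. For $J\subseteq[N]$, run the algorithm on the fixed records together with $X_J$ only. Let $f_J(X_J)\in\{0,1\}$ indicate that this run accepts and that every member of $X_J$ is returned in it. For $i\notin J$, let $\chi_J(X_J,X_i)\in\{0,1\}$ indicate that $X_i$ outranks the answer to some query of this run.

The run on the full data set coincides with the run for $J$ exactly when no target outside $J$ outranks an answer. Splitting according to the set of returned targets gives
\[
\mathbf 1_{\mathcal E}=\sum_{|J|\le\theta m}f_J(X_J)\prod_{i\notin J}\bigl(1-\chi_J(X_J,X_i)\bigr).
\]
The sum has at most $L=(9e\Gamma/\theta)^{\theta m}$ terms. Replace each product by the polynomial of Theorem~\ref{thm:degree} with error $1/(400L)$. This changes the sum by at most $1/400$ at every point. The polynomials have degree
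\[
O\left(\sqrt{\Gamma m\,\bigl(\theta m\log(9e\Gamma/\theta)+1\bigr)}\right),
\]
which is at most $m/4$ if $\theta\le1/4$ is small enough and $C_0$ is large enough.

After expanding the polynomials, the sum is a linear combination of $\{0,1\}$-valued functions of at most $m/2$ targets each. Let $D$ be the sum of the absolute values of its coefficients. This number does not depend on the algorithm or on the fixed records. The two probabilities of $\mathcal E$ differ by at most $2/400+D\nu$, so it suffices to take $\nu=1/(200D)$.
\end{proof}

\subsection{Hiding the Rank of the Last Level}

\begin{proof}\textbf{(of Theorem~\ref{thm:pair})}
We may take $s=m(n/m)^{1/r}/H\le n$. It suffices to treat one value of $\lambda$, chosen independently of the algorithm, since both matrices can then be rescaled. Let
\[
K=\left\lfloor\frac{m}{8\ell h}\right\rfloor,\quad
M=\left\lceil\frac{8\Gamma m}{K}\right\rceil,\quad
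N=KM,\quad
g=\left\lfloor\left(\frac{n}{20\Gamma\ell m}\right)^{1/r}\right\rfloor.
\]
The assumption $H\le m\le n/H$ gives
\[
K\ge\frac{m}{256\ell^4}\ge100\ell,\qquad 8\Gamma m\le N\le9\Gamma m,\qquad g\ge\max\left\{1,\frac{(n/m)^{1/r}}{40\Gamma\ell}\right\}.
\]
For $0\le j\le r$, level $j$ consists of $K$ clouds of size $M_j=Mg^{r-j}$, all independent. The clouds occupy at most $2\ell Ng^r\le0.9n$ rows. The other rows equal the all-ones vector and form the idle group. With $q_j$ as in \eqref{eq:q}, for $1\le j\le r$ we have
\begin{equation}\label{eq:small}
M_jQ_j\le\frac{12\ell^2s}{Kg}=O\left(\frac{\Gamma\ell^7}{H}\right)\le\min\left\{\frac1{400\ell},\frac{\theta}{1800\Gamma}\right\},
\end{equation}
where $\theta$ is from Lemma~\ref{lem:fool} and the last step holds for large $C_0$.

\emph{The two matrices.} The $N$ rows of level $r$ are the targets, and we perturb them twice. Let $m'=\lfloor m/2\rfloor$. Fix unit vectors $y_1,\ldots,y_N\in\R^{m'}$, any $m'$ of which are linearly independent. Let $W\in\R^{d\times m'}$ and $\xi_1,\ldots,\xi_N\in\R^d$ be independent standard Gaussians, and put $\eta=Q_r/\sqrt d$. If $c_i$ is the $i$-th row of level $r$, we replace it by
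\[
c_i+\eta Wy_i\quad\text{in }A^0,\qquad\qquad c_i+\eta Wy_i+\zeta\xi_i\quad\text{in }A^1.
\]
The number $\zeta>0$ is chosen as follows. In $A^0$, a set $J$ of at most $m'$ target rows is a centered Gaussian vector with covariance $\Sigma_J\otimes I_d$. The matrix $\Sigma_J$ is positive definite, because it dominates $\eta^2$ times the Gram matrix of $(y_i)_{i\in J}$. In $A^1$ the covariance is $(\Sigma_J+\zeta^2I)\otimes I_d$. The total variation distance between these laws tends to zero with $\zeta$. There are finitely many sets $J$, so we can fix $\zeta$ such that all these distances are at most the number $\nu$ of Lemma~\ref{lem:fool}. Set $\lambda=\zeta^2d/4$.

\emph{The first two properties.} We have $\rank(A^0)\le(r+1)Kh+m'+1\le m$. Since $d\ge16N$, with probability at least $0.99$ the $N$ nonzero squared singular values of $A^1-A^0$ lie in $[\lambda,9\lambda]$. By Weyl's inequalities, at least $N-m\ge7\Gamma m$ squared singular values of $A^1$ are then at least $\lambda$. Moreover, after the largest $m$ are removed, at most $N$ nonzero ones remain and each is at most $9\lambda$. For $\lambda'\ge\lambda$, this gives
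\[
\frac{7\Gamma m\lambda}{2\lambda'}\le d_{\lambda'}\le m+\frac{9N\lambda}{\lambda'},
\]
which implies the second property.

\emph{The third property.} Simulate the algorithm on $A^0$, with each perturbed cloud of level $r$ as a group. By \eqref{eq:small} and Lemma~\ref{lem:shield}, the simulated answers are the true ones with probability at least $0.99$.

Given $W$, each target group is independent of the other groups. The $i$-th target row has law $N(\eta Wy_i,I_d)$, which is within total variation distance $\eta\|Wy_i\|$ of $N(0,I_d)$. Also, $\E[\eta\|Wy_i\|]\le\eta\sqrt d=Q_r$. As in \eqref{eq:exposed}, a target group is therefore exposed with probability at most $2MQ_r$. By \eqref{eq:small}, the expected number of exposed targets is at most $2NMQ_r\le\theta m/100$.

The simulation returns only exposed records. Hence the true run on $A^0$ returns more than $\theta m$ distinct targets with probability at most $0.02$. Applying Lemma~\ref{lem:fool} conditionally on the records other than the targets, we conclude that
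\[
\Pr[\text{accept }A^1]\ge\Pr_{A^1}[\mathcal E]\ge\Pr_{A^0}[\mathcal E]-0.01\ge\Pr[\text{accept }A^0]-0.03.\qedhere
\]
\end{proof}

\begin{rem}
The matrices of Theorem~\ref{thm:lower} are hard already at $\lambda=\mu_r/H$, where $\|A\|_F^2/\lambda\le n$. In Theorem~\ref{thm:pair}, the ratio $\|A\|_F^2/\lambda$ is very large. We do not know the exact tradeoff for testing when this ratio is polynomial in $n$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AG18} N.~Agarwal and A.~Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268, 2018.

\bibitem{BS18} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC}, 2018.

\bibitem{BIVW16} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem{BCWZ99} H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.

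\bibitem{CRS15} C.~Canonne, D.~Ron, and R.~Servedio. Testing probability distributions using conditional samples. \emph{SIAM Journal on Computing}, 2015.

\bibitem{CFGM13} S.~Chakraborty, E.~Fischer, Y.~Goldhirsh, and A.~Matsliah. On the power of conditional samples in distribution testing. In \emph{ITCS}, 2013.

\bibitem{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{CMM17} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.

\bibitem{CMP16} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. arXiv:1604.05448, 2016.

\bibitem{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.

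\bibitem{FWY19} M.~Fern\'andez, D.~P. Woodruff, and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.

\bibitem{KW23} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

\bibitem{KLS96} J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 1996.

\bibitem{KUW88} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 1988.

\bibitem{KR11} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.

\bibitem{MNP07} R.~Motwani, A.~Naor, and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM Journal on Discrete Mathematics}, 2007.

\bibitem{MM17} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NeurIPS}, 2017.

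\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Roz20} V.~Rozho\v{n}. Simple and sharp analysis of $k$-means$\|$. In \emph{ICML}, 2020.

\bibitem{RCCR18} A.~Rudi, D.~Calandriello, L.~Carratino, and L.~Rosasco. On fast leverage score sampling and optimal learning. In \emph{NeurIPS}, 2018.

\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\bibitem{Woo14} D.~P. Woodruff. Sketching as a tool for numerical linear algebra. arXiv:1411.4357, 2014.

\end{thebibliography}

\appendix

\section{Bounds for Low Rank and Polynomial Decay}\label{sec:decay}

For matrices of rank at most $k$, where $k\ge H$, we use the profile $\delta(\mu)=\min\{k/H,1/\mu\}$. Every such matrix with $\|A\|_F\le1$ belongs to $\mathcal A(\delta)$, and the rank bound in Theorem~\ref{thm:lower} is at most $k$. For $s\ge k/H$, the recursion \eqref{eq:rec} gives
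\begin{equation}\label{eq:flat}
\mu_r=\frac Hk\left(\frac{k}{Hs}\right)^r,\qquad\delta(\mu_r)=\frac kH.
\end{equation}

\begin{proof}\textbf{(of Corollary~\ref{cor:lowrank})}
By \eqref{eq:flat}, the assumption on $n$ says that $\mu_r\ge H/n$. Apply the Frobenius bound of Theorem~\ref{thm:lower}, and fix the matrix by averaging.
\end{proof}

\begin{proof}\textbf{(of Corollary~\ref{cor:decay})}
Whenever $\mu_r\ge H\lambda$, we have $\mu_r\ge H/n$ and $H\delta(\mu_r)\le H/\mu_r\le n\le d$. So Theorem~\ref{thm:lower} applies in both lower bounds below.

For the first class, \eqref{eq:flat} gives $\mu_r\le\lambda$ when $s=k(k\lambda)^{-1/r}$, and $\mu_r=H\lambda$ when $s=(k/H)(k\lambda)^{-1/r}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the two bounds.

For the second class, take $\delta(\mu)=\mu^{-1/p}$. Then $\mu_j=s^{-e_j}$, where $e_0=0$ and $e_{j+1}=1+(1-1/p)e_j$. Hence
\[
e_r=p\left(1-(1-1/p)^r\right)\ge1,
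\]
and the claim is that $s_r=\tilde\Theta(\lambda^{-1/e_r})$.

If $\lambda_i(\hat C)\le i^{-p}$, then $\|A\|_F^2=O(1)$ and $d_\mu=O(\mu^{-1/p})$, with constants depending on $p$. A fixed multiple of $A$ therefore lies in $\mathcal A(\delta)$, and Theorem~\ref{thm:upper} gives the upper bound.

Conversely, let $A\in\mathcal A(\delta)$. Each nonzero eigenvalue $\lambda_i$ of $\hat C$ satisfies $i/2\le d_{\lambda_i}\le H\lambda_i^{-1/p}$. So $(2H)^{-p/2}A$ belongs to the second class. Choose $s$ such that $\mu_r=H(2H)^p\lambda$, which is possible since this number is below $1$ for large $n$. Theorem~\ref{thm:lower} then gives
\[
s_r>\left(H(2H)^p\lambda\right)^{-1/e_r}\ge\frac{\lambda^{-1/e_r}}{H(2H)^p}.\qedhere
\]
\end{proof}

\end{document}
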